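# Asymptotically Tight Density Tests for Hard Real-Time DAG Task Systems under Global EDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Liu gave a utilization-based test for sporadic DAG tasks under global EDF (GEDF) with a special subtask order. Its carry-in terms grow with the ratio between periods and do not vanish when critical paths are short. We determine, asymptotically, how much capacity GEDF really loses. Consider preemptive GEDF on $M\ge2$ identical processors, and let every critical path be at most $\sigma$ times its relative deadline. For arbitrary collections of dag-jobs, the threshold on total density that guarantees all deadlines is
$$M-(1+o(1))\,(M-1)\,\sigma\,\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)}\qquad(\sigma\to0).$$
For implicit-deadline sporadic tasks the logarithmic factor disappears. We give a test that contains the Dong–Liu test as a special case and accepts every system of utilization at most $M-21(M-1)\sigma$. The constant $21$ cannot be replaced by one below $5/2$. The tests hold for every order among the subtasks of a DAG, and the lower bounds hold for every fixed order.

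## 1 Introduction

Sequential implicit-deadline tasks meet their deadlines under GEDF if their total utilization satisfies the density test $U\le M-(M-1)u_{\max}$ [2]. In a DAG task, only the critical path is inherently sequential. One therefore hopes for a similar test with $u_{\max}$ replaced by $\sigma$, the largest ratio of critical-path length to period.

Dong and Liu [1] took a step in this direction. Their scheduler, CP-GEDF, gives the critical path the lowest priority within each DAG. Let task $\tau_i$ have work $C_i$, period $p_i$ and critical-path length $\sigma_ip_i$. They prove that CP-GEDF schedules $n$ such tasks if, for every $k$,
$$U+\frac1{p_k}\sum_{i=1}^n(C_i-\sigma_kp_i)^+\le M-(M-1)\sigma_k. \tag{1}$$
The sum accounts for carry-in work, and it is large when tasks are highly parallel. Taking $\tau_k$ with the shortest period shows that (1) never accepts $U>(M+n\sigma)/2$. When periods differ widely, it rejects systems of much smaller utilization. In this paper we ask what carry-in really costs.

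**Overview of related work.** Li et al. [6] proved that GEDF succeeds if $U/M$ and $\sigma$ are at most $1/(4-2/M)$. Bonifaci et al. [4] and Baruah [5] compare GEDF, within one window, with a schedule on infinitely many processors of a lower speed $s$. Their pseudo-polynomial tests use the graphs and the periods, and we do not claim to dominate those tests. If only $\sigma_i$ and $u_i=C_i/p_i$ are used, their analysis gives, for $\sigma<s\le1$, the condition
$$U+\sum_i\frac{(u_i-s)^+\,\sigma_i}{s-\sigma_i}\le M-(M-1)s. \tag{2}$$
Optimizing $s$ yields the *window bound* $U\le\big(\sqrt M-\sqrt{(M-1)\sigma}\big)^2$, which loses capacity of order $M\sqrt\sigma$.

Jiang et al. [8] state the stronger bound $U\le M(1-\sigma)^2$. Following [7], its derivation runs the reference schedule at full speed (see Lemmas 4, 8 and 9 of [9]), which the lemma of [4] does not justify. Section 6 gives a system that satisfies this bound and misses a deadline. We therefore compare with (1), (2) and the window bound.

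**Our contributions.** All results concern preemptive GEDF on $M\ge2$ identical processors.

- We give an explicit density test for *arbitrary* collections of dag-jobs, with no periodicity assumed (Theorem 1). As $\sigma\to0$, it loses $(1+o(1))(M-1)\sigma\ln(1/\sigma)/\ln\ln(1/\sigma)$. This is optimal, including the leading constant (Theorem 4).
- Under a side condition, the sum in (2) can be replaced by a logarithm of it (Theorem 2). This strictly improves the window bound for every $M$ and $\sigma$.
- For implicit-deadline sporadic tasks we give a test with two free parameters (Theorem 3). One choice gives (1), now for every subtask order. Another gives $U\le M-21(M-1)\sigma$. The best constant here is at least $5/2$ (Theorem 5). We do not determine it.

We build on Graham's critical-path argument [10], Baker's window extension [3], and lag relative to a fluid schedule, as used in [11]. Extending a window by different amounts at different priorities resembles the analysis of self-suspension by Chen, Nelissen and Huang [12]. Our lower bounds use the DAG shape of the lower bound in [6].

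## 2 System Model

Time is continuous, $M\ge2$, and $m=M-1$. A *dag-job* $J$ is a DAG of sequential subtasks with a release time $r_J\ge0$ and a deadline $d_J$. Its *window* is $[r_J,d_J)$. Let $C_J$ be its total work and $L_J$ the length of its longest path. Put $u_J=C_J/(d_J-r_J)$ and $\sigma_J=L_J/(d_J-r_J)$. A dag-job is *pending* at $t$ if it is released by $t$ and is not complete at $t$. Let $\mathrm{done}_J(t)$ be the work it executes before $t$.

**Definition 1 (Bounded collection).** Let $0<\sigma\le1$. A finite collection of dag-jobs is *$(U,\sigma)$-bounded* if every $\sigma_J\le\sigma$ and, for every $t$, the densities $u_J$ of the dag-jobs whose windows contain $t$ sum to at most $U$. We write $\gamma=m\sigma$.

This sum of densities is the synthetic utilization of [13]. The definition covers tasks that join, leave, or change their graphs and periods.

An *implicit-deadline sporadic task* $\tau_i$ releases dag-jobs at least $p_i$ apart. Each has relative deadline $p_i$, work at most $C_i=u_ip_i$, and longest path at most $\sigma_ip_i$, where $\sigma_i>0$. Any finite set of dag-jobs of such a system is $(U,\sigma)$-bounded with $U=\sum_iu_i$ and $\sigma=\max_i\sigma_i$. Finite sets suffice for studying a first deadline miss.

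At each instant, GEDF runs the $M$ ready subtasks whose dag-jobs have the earliest deadlines, or all ready subtasks if there are fewer. Ties are broken arbitrarily, including ties within a dag-job. CP-GEDF is one such scheduler.

## 3 Unused Capacity at a Deadline Level

Throughout Sections 3–5 we fix a GEDF schedule in which a deadline is missed, and $d_0$ denotes the earliest missed deadline.

**Definition 2 (Unused capacity).** For $d\le d_0$, let $\mathcal J(d)$ be the set of dag-jobs with deadline at most $d$. Let $\omega_d(t)$ be the number of processors that are not executing $\mathcal J(d)$ at time $t$. In particular, $\omega_d(t)=M$ for $t<0$. Put $\Omega_d(x,y)=\int_x^y\omega_d(t)\,dt$.

**Lemma 1.** *If $J\in\mathcal J(d)$ is pending at $t$, then $\Omega_d(r_J,t)<mL_J$ and $\Omega_d(r_J,t)\le m\cdot\mathrm{done}_J(t)$.*

*Proof.* Consider the instants of $[r_J,t)$ at which $\omega_d>0$. At these instants every ready subtask of $J$ executes. Hence $\omega_d\le m$, and the longest remaining path of $J$ shrinks at unit rate. Their total length is therefore at most $\mathrm{done}_J(t)$. It is less than $L_J$ because $J$ is not complete at $t$. ∎

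## 4 Schedulability Analysis for Arbitrary Collections

### 4.1 Lag and a logarithmic potential

Assume that the collection is $(U,\sigma)$-bounded. Define
$$\mathrm{lag}_J(t)=u_J\,\big|[r_J,d_J)\cap(-\infty,t)\big|-\mathrm{done}_J(t),\qquad \Lambda(t,d)=\sum_{J\in\mathcal J(d)}\mathrm{lag}_J(t).$$
Let $t\le d_0$. A dag-job with $r_J\ge t$ or $d_J<t$ has lag zero. Any other dag-job has lag at most $u_J(t-r_J)$, and exactly $-u_J(d_J-t)$ if it is complete. The miss gives $\Lambda(d_0,d_0)>0$. For $r\le t$,
$$\Lambda(t,d)-\Lambda(r,d)\le\Omega_d(r,t)-(M-U)(t-r). \tag{3}$$

**Definition 3 (Potential).** Fix $c>0$ and nonnegative weights on the dag-jobs. Suppose that the weights of the windows containing any one instant sum to at most $W$. Let $V_d(t,x)$ be the total weight of the $J\in\mathcal J(d)$ with $r_J<t$ and $d_J>x$. For $t\le d$, put
$$\Psi(t,d)=c\int_t^d\ln\Big(1+\frac{V_d(t,x)}c\Big)\,dx .$$

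**Lemma 2.** *$\Psi$ is nondecreasing in $d$ and lower semicontinuous in $t$. For $r\le t\le d$,*
$$\Psi(t,d)-\Psi(r,d)\ge c\int_t^d\ln\frac{c+V_d(t,x)}{c+V_d(r,x)}\,dx-(t-r)\,c\ln\Big(1+\frac Wc\Big).$$

*Proof.* The integrand is nonnegative and nondecreasing in $d$. As a function of $t$, $\Psi$ is continuous except for upward jumps immediately after release times. For the inequality, split the integral defining $\Psi(r,d)$ at $t$, and use $V_d(r,x)\le W$ for $x\ge r$. ∎

### 4.2 A density test

Completed dag-jobs have negative lag. For the total lag to stay large, the recently released dag-jobs must therefore be much denser than the older ones. The logarithm turns this multiplicative growth into an increase of the potential, which pays for the capacity left unused.

**Theorem 1.** *GEDF meets every deadline of a $(U,\sigma)$-bounded collection if, for some $b>0$,*
$$U+\frac\gamma b\Big[2e^b-b-1+\ln\Big(1+\frac{bU}\gamma\Big)\Big]\le M. \tag{4}$$

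*Proof.* Suppose that a deadline is missed. Use the weights $u_J$, with $W=U$ and $c=\gamma/b$. Put $\Phi(t,d)=c(d-t)+\Psi(t,d)$.

Choose $(t,d)$ to maximize $\Lambda-\Phi$, where $d\le d_0$ ranges over deadlines and $t\in[0,d]$. The maximum $E$ exists by Lemma 2, and $E\ge\Lambda(d_0,d_0)>0$.

The inequality $\Lambda(t,x)\le E+\Phi(t,x)$ holds for every real $x\in[t,d]$. Indeed, if $[t,x]$ contains a deadline, compare with the last one and use that $\Phi$ is nondecreasing in its second argument. Otherwise $\Lambda(t,x)=0$.

Since $\Lambda(t,d)>0$, some dag-job of $\mathcal J(d)$ released before $t$ is pending at $t$. Let $J$ be one with the earliest release. Put $r=r_J$, $\alpha=t-r>0$ and $\beta=d_J-t\ge0$.

*Growth of the density.* Fix $x\in(t,d)$. Put $A=V_d(r,x)$ and $B=V_d(t,x)-A$. The dag-jobs counted in $A$ are complete at $t$. Those counted in $B$ were released at or after $r$. Hence
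$$\alpha B-(x-t)A\ \ge\ \Lambda(t,d)-\Lambda(t,x)\ \ge\ \Phi(t,d)-\Phi(t,x)\ \ge\ c(d-x).$$
Thus $B/(c+A)\ge\min\{x-t,\,d-x\}/\alpha$. Put $\rho=1+\beta/(2\alpha)$. Since $d\ge t+\beta$,
$$\int_t^d\ln\frac{c+V_d(t,x)}{c+V_d(r,x)}\,dx\ \ge\ 2\int_0^{\beta/2}\ln\Big(1+\frac y\alpha\Big)dy\ =\ 2\alpha(\rho\ln\rho-\rho+1). \tag{5}$$

*Comparison with time $r$.* Maximality gives $\Lambda(t,d)-\Lambda(r,d)\ge\Phi(t,d)-\Phi(r,d)$. Bound the left side by (3) and Lemma 1, and the right side by Lemma 2 and (5). This gives
$$\gamma(\alpha+\beta)-(M-U)\alpha>2c\alpha(\rho\ln\rho-\rho+1)-c\alpha-c\alpha\ln(1+U/c).$$
Substituting $\gamma=bc$ and $\beta=2\alpha(\rho-1)$ yields
$$M-U<c\Big[b+1+\ln(1+U/c)+2\big((b+1)(\rho-1)-\rho\ln\rho\big)\Big].$$
The concave function $(b+1)(\rho-1)-\rho\ln\rho$ has maximum $e^b-b-1$, attained at $\rho=e^b$. This contradicts (4). ∎

### 4.3 A test with individual parameters

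The same potential gives a second test, which is stronger for moderate $\sigma$.

**Theorem 2.** *Consider a $(U,\sigma)$-bounded collection. Let $s\ge\sigma$, with $s>\sigma_J$ whenever $u_J>s$. Put $v_J=(u_J-s)\sigma_J/(s-\sigma_J)$ if $u_J>s$, and $v_J=0$ otherwise. Suppose that the $v_J$ of the windows containing any one instant sum to at most $\Pi$, and put $\lambda=\gamma\ln(1+\Pi/\gamma)$. GEDF meets every deadline if*
$$\lambda\le ms\qquad\text{and}\qquad U+\lambda\le M-ms .$$

*Proof.* Suppose that a deadline is missed. Use the weights $v_J$, with $W=\Pi$, $c=\gamma$ and $d=d_0$. Let $t\in[0,d]$ maximize $\Lambda(t,d)-\Psi(t,d)$. The maximum is positive. For $0\le r<t\le x$, put
$$g(r,x)=\ln\frac{\gamma+V_d(t,x)}{\gamma+V_d(r,x)}\in[0,\lambda/\gamma].$$
Maximality, (3), Lemma 2 and $M-U-\lambda\ge ms$ give
$$\Omega_d(r,t)\ge ms(t-r)+\gamma\int_t^dg(r,x)\,dx. \tag{6}$$

Take $J$ with $r_J<t\le d_J\le d$. Put $\alpha=t-r_J$, $\beta=d_J-t$ and $y=\int_t^{d_J}g(r_J,x)\,dx$. We claim that $\mathrm{lag}_J(t)\le v_J(\beta-y)$.

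*Case 1: $J$ is pending at $t$.* By (6) and Lemma 1, $\mathrm{done}_J(t)\ge s\alpha$, so the lag is at most $(u_J-s)\alpha$. This suffices if $u_J\le s$. The same two facts give $\sigma_J(\alpha+\beta)\ge s\alpha+\sigma_Jy$. If $u_J>s$, this means $\alpha\le\sigma_J(\beta-y)/(s-\sigma_J)$, which proves the claim.

*Case 2: $J$ is complete at $t$.* The lag is $-u_J\beta$, which suffices if $v_J=0$. Otherwise $y\le\beta\lambda/\gamma\le\beta s/\sigma_J$. Hence $v_J(\beta-y)\ge-(u_J-s)\beta\ge-u_J\beta$.

Summing the claim gives
$$\Lambda(t,d)\le\int_t^d\sum_Jv_J\big(1-g(r_J,x)\big)\,dx,$$
where the sum is over the dag-jobs counted in $V=V_d(t,x)$. List them in order of release. Then $V_d(r_J,x)$ is at most the weight listed before $J$. So the sum is at most
$$\int_0^V\Big(1-\ln\frac{\gamma+V}{\gamma+w}\Big)dw=\gamma\ln\Big(1+\frac V\gamma\Big).$$
Thus $\Lambda(t,d)\le\Psi(t,d)$, a contradiction. ∎

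**Relationship to earlier tests.** For sporadic tasks, $\Pi$ can be taken to be the sum in (2), and always $\lambda\le\Pi$. For sequential tasks, $s=u_{\max}$ gives $\Pi=0$ and recovers the density test.

To compare with the window bound, take $ms=\sqrt{M\gamma}$ and $\Pi=U\sigma/(s-\sigma)$. At $U=(\sqrt M-\sqrt\gamma)^2$ we have $\lambda<\Pi=ms-\gamma$ and $U+\Pi=M-ms$. Both conditions of Theorem 2 then hold strictly, so a strictly larger $U$ is accepted.

## 5 Schedulability Analysis for Sporadic Tasks

For sporadic tasks the logarithm can be removed. A task that carries work into one instant has negative lag at suitable nearby instants, both earlier and later. We exploit this at one scale of deadlines at a time.

Let the dag-job that misses $d_0$ belong to $\tau_k$, and put $t_{-1}=d_0-p_k$. Suppose that $s\ge\sigma_k$ and $\xi\in[0,s]$ satisfy
$$U+\frac1{p_k}\sum_{i:\ \sigma_i>\xi}(C_i-sp_i)^++20\,m\xi\ \le\ M-ms. \tag{7}$$
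We derive a contradiction. Put $\zeta=m\xi$. Call a task and its dag-jobs *short* if $\sigma_i\le\xi$.

### 5.1 Record instants

**Definition 4 (Record).** Put $F_d(t)=\int_0^t(\omega_d(x)-ms)\,dx$ and $R_d(t)=\max_{x\le t}F_d(x)$. An instant $t$ is a *$d$-record* if $F_d(t)=R_d(t)$. Write $R_d[x,y]=R_d(y)-R_d(x)$.

By (7), $M-ms>20\zeta$. Hence $R_d(t)=(M-ms)t$ for $t\le0$, and $R_d$ is continuous and nondecreasing.

**Lemma 3.** *Let $x\le y$.*

*(a) If $d'\le d$, then $R_{d'}[x,y]\ge R_d[x,y]$.*

*(b) If $x$ is a $d$-record, then $\Omega_d(x,y)\le ms(y-x)+R_d[x,y]$.*

*(c) If $J\in\mathcal J(d)$ is pending at a $d$-record $t$, then $\mathrm{done}_J(t)\ge s(t-r_J)$. If $J$ is also short, then $R_d[r_J,t]<\zeta(d_J-t)$.*

*Proof.* (a) $R_d[x,y]$ is the positive part of $\max_{x\le y'\le y}\min_{x'\le x}\big(F_d(y')-F_d(x')\big)$. Each of these differences can only grow when $d$ decreases.

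(b) We have $F_d(y)-F_d(x)\le R_d(y)-R_d(x)$.

(c) We have $0\le R_d[r_J,t]\le F_d(t)-F_d(r_J)=\Omega_d(r_J,t)-ms(t-r_J)$. Now apply Lemma 1. For a short $J$, also use $mL_J\le\zeta(d_J-r_J)$ and $ms\ge\zeta$. ∎

### 5.2 Nested windows

Assume in this subsection that $\xi>0$. We construct stages $j=0,1,\dots$. Stage $j$ has a deadline level $d_j$, a scale $P_j=P_0/3^j$, and an anchor $z_j\le t_{j-1}$. They satisfy:

- **(A)** $P_j/2\le d_j-z_j\le P_j$;
- **(B)** $R_{d_j}[z_j,x]\ge18\zeta(x-z_j)$ for all $x\in[z_j,t_{j-1}]$;
- **(C)** $R_{d_j}[z_j,t_{j-1}]\ge3\zeta P_j$.

Each stage then selects a *cut* $t_j\in(z_j,t_{j-1}]$.

**The first anchor.** Let $z_0$ be the largest $z\le t_{-1}$ with $R_{d_0}[z,t_{-1}]=18\zeta(d_0-z)$. It exists because the left side is the smaller one at $z=t_{-1}$ and the larger one as $z\to-\infty$. Put $P_0=d_0-z_0$. Then
$$R_{d_0}[x,t_{-1}]\le18\zeta(d_0-x)\qquad\text{for }x\in[z_0,t_{-1}], \tag{8}$$
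with equality at $z_0$. Properties (A)–(C) follow.

**The cut.** Given stage $j$, put $q_0=z_j$. For $\nu=1,2,3$, let $q_\nu$ be the first instant with $R_{d_j}[z_j,q_\nu]=\nu\zeta P_j$. These three instants are $d_j$-records. By (C) and (B),
$$q_3\le t_{j-1}\qquad\text{and}\qquad q_3-z_j\le P_j/6.$$
Put $d_{j+1}=z_j+P_j/3$, which is less than $d_j$ by (A). Let $K_j$ be the set of short dag-jobs that have a deadline in $(d_{j+1},d_j]$ and are pending at one of $q_1,q_2,q_3$. Put $X_J(t)=t-d_J$ if $J$ is complete at $t$, and $X_J(t)=t-r_J$ otherwise.

**Lemma 4.**

*(a) A short dag-job of $\mathcal J(d_j)$ that is pending at $q_\nu$, where $\nu\ge1$, is released after $q_{\nu-1}$, and hence after $z_j$.*

*(b) If $J\in K_j$, then every earlier dag-job of its task is released before $z_j$.*

*(c) Some $t_j\in\{q_1,q_2,q_3\}$ satisfies $\sum_{J\in K_j}u_{i(J)}X_J(t_j)\le0$, where $\tau_{i(J)}$ is the task of $J$.*

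*Proof.* (a) By Lemma 3(c) and (A), $R_{d_j}[r_J,q_\nu]<\zeta P_j=R_{d_j}[q_{\nu-1},q_\nu]$.

(b) The period of the task is $d_J-r_J>d_{j+1}-q_3\ge P_j/6\ge r_J-z_j$.

(c) Put $a_\nu=q_\nu-q_{\nu-1}$ and $h=P_j/6$. Then $0<a_\nu\le h$, and $d_J-q_3>h$ for $J\in K_j$. By (a), each $J\in K_j$ is pending at exactly one of the three instants. This gives the following upper bounds.

| $J$ pending at | $X_J(q_1)$ | $X_J(q_2)$ | $X_J(q_3)$ |
|---|---|---|---|
| $q_1$ | $a_1$ | $-h$ | $-h$ |
| $q_2$ | $0$ | $a_2$ | $-h$ |
| $q_3$ | $-a_2$ | $0$ | $a_3$ |

Weight the columns by $a_3$, $h$ and $a_2$. The weighted row sums are $a_1a_3-h^2-a_2h\le0$, $0$ and $0$. So a positive combination of the three candidate sums is nonpositive, and one of them is nonpositive. ∎

**The next anchor.** Fix $t_j$ as in Lemma 4(c). On $[z_j,t_j]$, define
$$G(x)=R_{d_{j+1}}[x,t_j]-18\zeta(t_j-x).$$
We have $G(t_j)=0$. By (B) and Lemma 3(a), $G(x)\le G(z_j)$.

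If $G(z_j)\le\zeta P_j$, put $z_{j+1}=z_j$. Otherwise let $z_{j+1}$ be the last $x$ with $G(x)=\zeta P_j$. In both cases $G(x)\le G(z_{j+1})\le\zeta P_j$ on $[z_{j+1},t_j]$. The first inequality is (B) for stage $j+1$. Together the two inequalities give
$$R_{d_{j+1}}[x,t_j]\le18\zeta(t_j-x)+\zeta P_j\qquad\text{for }x\in[z_{j+1},t_j]. \tag{9}$$
Property (C) asks for $R_{d_{j+1}}[z_{j+1},t_j]\ge\zeta P_j$. In the first case this follows from $t_j\ge q_1$ and Lemma 3(a). In the second it follows from $G(z_{j+1})=\zeta P_j$. Property (A) holds because $z_j\le z_{j+1}\le z_j+P_{j+1}/2$.

We stop after selecting the cut of the first stage $N$ with $P_N<\min_ip_i$. By Lemma 4(a) and (A), no short dag-job of $\mathcal J(d_N)$ is pending at $t_N$. Note that the anchors are nondecreasing and the cuts are nonincreasing.

### 5.3 A utilization-based schedulability test

If $\xi=0$, no task is short. In that case put $N=0$, and let $t_0$ be the last $d_0$-record at or before $t_{-1}$. Then $R_{d_0}[t_0,t_{-1}]=0$.

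For $J\in\mathcal J(d_0)$, let $j(J)$ be the largest $j\le N$ with $d_J\le d_j$. Call $J$ *counted* if it is not complete at $t_{j(J)}$. Let $Q$ be the sum, over $J\in\mathcal J(d_0)$, of the work that $J$ executes in $[t_{j(J)},d_0)$. Put $\Delta=d_0-t_N\ge p_k$.

**Lemma 5.** $Q>(M-ms-20\zeta)\Delta$.

*Proof.* Grouping the work by time interval gives
$$Q=M\Delta-\Omega_{d_0}(t_0,d_0)-\sum_{j=1}^N\Omega_{d_j}(t_j,t_{j-1}).$$
Lemma 1, applied to the dag-job that misses, gives $\Omega_{d_0}(t_{-1},d_0)<ms\,p_k$. Apply Lemma 3(b) to each $[t_j,t_{j-1}]$, for $0\le j\le N$. If $\xi=0$, this finishes the proof. Otherwise, (8) and (9) show that the subtracted terms total less than
$$(ms+18\zeta)\Delta+\zeta\sum_{j\ge0}P_j=(ms+18\zeta)\Delta+\tfrac32\zeta P_0 .$$
Finally, $\Delta\ge d_0-t_0\ge\frac56P_0$, so $\frac32P_0<2\Delta$. ∎

**Lemma 6.** $Q\le U\Delta+\sum_{i:\ \sigma_i>\xi}(C_i-sp_i)^+$.

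*Proof.* Let $\hat r_i$ be the release time of the first counted dag-job of $\tau_i$, or $d_0$ if there is none. The counted dag-jobs of $\tau_i$ have disjoint windows inside $[\hat r_i,d_0]$. So $\tau_i$ contributes at most $u_i\Delta+u_i(t_N-\hat r_i)$ to $Q$.

*Tasks that are not short.* If $\hat r_i\ge t_N$, the contribution is at most $u_i\Delta$. Otherwise the first counted dag-job is pending at its cut, so $t_N-\hat r_i\le p_i$. By Lemma 3(c), it executes at least $s(t_N-\hat r_i)$ before that cut. The contribution therefore exceeds $u_i\Delta$ by at most $(u_i-s)(t_N-\hat r_i)\le(C_i-sp_i)^+$.

*Short tasks.* It remains to show that $\sum u_i(t_N-\hat r_i)\le0$ over the short tasks.

Suppose that $\tau_i$ has a dag-job $J\in K_j$ with $j<N$. Any earlier dag-job $J'$ of $\tau_i$ has $j(J')\ge j$. By Lemma 4(b), it is released before $z_j\le z_{j(J')}$. By Lemma 4(a), $J'$ is then neither counted nor a member of $K_{j(J')}$. Two facts follow:

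- Each task has at most one dag-job in $K_0\cup\dots\cup K_{N-1}$.
- We have $\hat r_i=r_J$ if $J$ is not complete at $t_j$, and $\hat r_i\ge d_J$ otherwise.

Hence $t_N-\hat r_i\le t_j-\hat r_i\le X_J(t_j)$. By Lemma 4(c), the terms of these tasks have a nonpositive sum.

For any other short task, no dag-job is pending at its own cut. So each of its counted dag-jobs is released after its cut, and $\hat r_i\ge t_N$. ∎

**Theorem 3.** *An implicit-deadline sporadic DAG task system is schedulable under GEDF if, for every task $\tau_k$, there are $s\ge\sigma_k$ and $\xi\in[0,s]$ that satisfy (7). In particular, it is schedulable if (1) holds for every $k$, or if*
$$U\le M-21(M-1)\sigma. \tag{10}$$

*Proof.* Suppose that $\tau_k$ is the first task to miss a deadline. Since $\Delta\ge p_k$, Lemmas 5 and 6 contradict (7). Condition (1) is the case $s=\sigma_k$, $\xi=0$. Condition (10) is the case $s=\xi=\sigma$. ∎

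## 6 Tightness

The results of this section hold for every fixed priority order among the subtasks of each DAG. This includes orders that put the critical path last, as CP-GEDF does.

An *$(\ell,w)$-fan* is a head subtask of length $\ell$, followed by $\kappa M$ independent leaves of length $w/\kappa$. Its work is $\ell+Mw$, and its longest path is $\ell+w/\kappa$. We always take the integer $\kappa$ as large as needed. If the leaves are ready and keep the earliest deadline, they occupy all processors for exactly $w$ time units.

### 6.1 Arbitrary collections

Let $U^*(M,\sigma)$ be the supremum of the values $U$ for which GEDF meets all deadlines of every $(U,\sigma)$-bounded collection.

**Theorem 4.** *As $\sigma\to0$, uniformly in $M\ge2$,*
$$M-U^*(M,\sigma)=(1+o(1))\,(M-1)\,\sigma\,\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)} .$$

*Proof.* Put $\mathcal L=\ln(1/\sigma)$. In Theorem 1, take $b=\ln(\mathcal L/\ln\mathcal L)=(1-o(1))\ln\mathcal L$. For $U\le M$ we have $U/\gamma\le2/\sigma$, so the bracket in (4) is at most $(1+o(1))\mathcal L$. This bounds the loss from above.

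For the lower bound, let $N$ be the largest integer with $3\sigma H^N\le1$, where $H=\lceil N\ln N\rceil$. Then $N=(1+o(1))\mathcal L/\ln\mathcal L$. We may assume $N\ge4$, so that $H\ge N+1$. Put
$$\ell=\Big(1-\frac1N\Big)\sigma,\qquad\delta=\frac{Nm\ell}{1+N/H}=(1-o(1))N\gamma,\qquad U=M-\delta .$$

*Densities.* Put $y_0=\ell$. Define $y_1,\dots,y_N$ by
$$S_j:=y_1+\dots+y_j=H(y_{j-1}+m\ell)-\delta. \tag{11}$$
Then $2\ell\le y_1\le HM\ell$, and $y_j=H(y_{j-1}-y_{j-2})$ for $j\ge2$. By induction, $2y_{j-1}\le y_j\le Hy_{j-1}$ for $j\ge2$. Therefore $S_N\le2M\sigma H^N\le2M/3\le U$.

*The collection.* Put $w_j=(y_j-\ell)/M$, so that $w_0=0$. For $1\le j\le N$, let $J_j$ be an $(\ell,w_j)$-fan released at $(j-1)/H$ with relative deadline $1$. Its density is $y_j$. The last deadline is $T=1+(N-1)/H$.

Divide $[0,T)$ at the releases and deadlines of the $J_j$, and at $N/H$. For each piece, add a *filler*. This is a fan without a head, whose window is the piece and whose density raises the total there to exactly $U$. The collection is $(U,\sigma)$-bounded and has total work $UT$.

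*The schedule.* Consider slot $j$, the interval $[(j-1)/H,\,j/H)$, for $1\le j\le N$. Its filler needs time $f_j=(U-S_j)/(HM)$ on all processors. By (11),
$$f_j+w_{j-1}+\ell=1/H .$$
By induction on $j$, GEDF uses slot $j$ as follows. It runs the filler, then the leaves of $J_{j-1}$ if $j>1$, and then the head of $J_j$ alone. The head completes exactly when the slot ends.

Each slot thus leaves capacity $m\ell$ unused. At most $MT-Nm\ell<UT$ work is executed by time $T$, so a deadline is missed. ∎

### 6.2 Sporadic tasks

**Theorem 5.** *Let $0<\varepsilon<\sigma\le1/3$, and put*
$$f(\sigma)=1-3\sigma+\sigma^2+\frac{\sigma}{(1-\sigma)(2-\sigma)}=1-\tfrac52\sigma+O(\sigma^2).$$
*Some system of three implicit-deadline sporadic tasks, with all $\sigma_i\le\sigma$ and $U\le M(f(\sigma)+2\varepsilon)+3\sigma$, misses a deadline under GEDF. Hence $21$ in (10) cannot be replaced by a constant below $5/2$.*

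*Proof.* Put $a=1-3\sigma+\sigma^2+2\varepsilon$ and $w=\sigma/(1-\sigma)$. The tasks are:

- $\tau_1$, a $(\sigma-\varepsilon,\,a)$-fan with period $1$, released at $0$ and $1$;
- $\tau_2$, a $(\sigma(2-\sigma)-\varepsilon,\,w)$-fan with period $2-\sigma$, released at $\sigma-\varepsilon$ with deadline $2-\varepsilon$;
- $\tau_3$, one subtask of length $\sigma p_3$ with $p_3=1-w-\sigma+2\varepsilon$, released at $1+w+\sigma-\varepsilon$ with deadline $2+\varepsilon$.

Their total utilization is at most the stated value. GEDF runs the head and the leaves of $\tau_1$, and then the head of $\tau_2$, which ends at time $1$. Next it runs the leaves of $\tau_2$, and then the second head of $\tau_1$. That head ends exactly when $\tau_3$ is released.

The leaves of $\tau_1$ now block $\tau_3$ for $a$ time units. The time left before its deadline is $p_3-a=\sigma p_3-2\sigma\varepsilon$, so $\tau_3$ misses. For the last statement, take $\sigma$ small, then $\varepsilon$ small and $M$ large. ∎

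For $\sigma=1/4$, $M=16$ and small $\varepsilon$, this system has $U<8.8<9=M(1-\sigma)^2$. So the bound stated in [8] is not sufficient.

## 7 Numerical Comparison

The table evaluates the closed-form bounds on $U/M$ as $M\to\infty$. No simulation is involved. Guarantees are rounded down, and the last row is rounded up. For Theorem 1 we use $b=1,\,1,\,1.5,\,1.5$. For Theorem 2 we use $\Pi=U\sigma/(s-\sigma)$ and $s=0.2,\,0.123,\,0.037,\,0.0055$.

| $\sigma$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| Window bound | 0.467 | 0.602 | 0.810 | 0.937 |
| Theorem 1 | 0.480 | 0.693 | 0.923 | 0.990 |
| Theorem 2 | 0.604 | 0.755 | 0.927 | 0.989 |
| Condition (10) | – | – | 0.790 | 0.979 |
| Upper limit (Theorem 5) | 0.769 | 0.880 | 0.976 | 0.998 |

Test (1) has no row, because its outcome depends on the periods. Condition (10) has the right order for sporadic tasks, but its constant is large. At these values of $\sigma$, Theorems 1 and 2 give the better guarantees.

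## 8 Conclusion

We have extended the density test to DAGs under GEDF, for any order among subtasks. For arbitrary dag-job collections, the lost capacity is asymptotic to $(M-1)\sigma\ln(1/\sigma)/\ln\ln(1/\sigma)$ as $\sigma\to0$. For implicit-deadline sporadic tasks it is of order $(M-1)\sigma$, and the test that shows this contains the test of Dong and Liu. The best constant in the sporadic case lies between $5/2$ and $21$ and remains open.

## References

[1] Z. Dong and C. Liu. New analysis techniques for supporting hard real-time sporadic DAG task systems on multiprocessors. arXiv:1808.00017, 2018.

[2] J. Goossens, S. Funk and S. Baruah. Priority-driven scheduling of periodic task systems on multiprocessors. *Real-Time Systems*, 2003.

[3] T. P. Baker. Multiprocessor EDF and deadline monotonic schedulability analysis. *RTSS*, 2003.

[4] V. Bonifaci, A. Marchetti-Spaccamela, S. Stiller and A. Wiese. Feasibility analysis in the sporadic DAG task model. *ECRTS*, 2013. Preliminary version: arXiv:1212.2778.

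[5] S. Baruah. Improved multiprocessor global schedulability analysis of sporadic DAG task systems. *ECRTS*, 2014.

[6] J. Li, K. Agrawal, C. Lu and C. Gill. Analysis of global EDF for parallel tasks. *ECRTS*, 2013.

[7] J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill and A. Saifullah. Analysis of federated and global scheduling for parallel real-time tasks. *ECRTS*, 2014.

[8] X. Jiang, J. Sun, Y. Tang and N. Guan. Utilization-tensity bound for real-time DAG tasks under global EDF scheduling. *IEEE Transactions on Computers*, 2020.

[9] X. Jiang, N. Guan, M. Yang, Y. Tang and W. Yi. Schedulability bounds for parallel real-time tasks under global rate-monotonic scheduling. arXiv:2011.06762, 2020.

[10] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 1969.

[11] U. C. Devi and J. H. Anderson. Tardiness bounds under global EDF scheduling on a multiprocessor. *Real-Time Systems*, 2008.

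[12] J.-J. Chen, G. Nelissen and W.-H. Huang. A unifying response time analysis framework for dynamic self-suspending tasks. *ECRTS*, 2016.

[13] T. F. Abdelzaher, V. Sharma and C. Lu. A utilization bound for aperiodic tasks and priority driven scheduling. *IEEE Transactions on Computers*, 2004.
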